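# Estimating the transition kernel of a piecewise-deterministic Markov process with known flow under measurement errors of unknown law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the transition density $q$ of a piecewise-deterministic Markov process in $\mathbf R^d$ from $n$ jumps of one path. The times and types of the jumps are recorded exactly. The locations before and after each jump carry i.i.d. centred errors with finite variance and unknown law. We assume that the flow is known and smooth, that $q$ and the jump rate are $s$-Hölder with $s>1$, and that the post-jump chain is uniformly ergodic on a compact set. Forced jumps are allowed if spontaneous ones can occur earlier and the flow does not re-enter the state space. The characteristic function of the errors need only be at least of order $|u|^{-\beta}$ on a thick set of frequencies, so asymmetry and zeros are allowed. On compact sets where the pre-jump density is bounded below, one estimator converges in $L^2$ at the rate $n^{-s/(2s+4\beta+2d)}$, for every $\beta$ and every $s$ in a given range. Without forced jumps, and for a family of error laws that includes the Laplace law, this is the minimax rate even when the error law and the jump rate are known. The main tool is a Lipschitz stability estimate for a nonlinear version of Kotlarski's lemma.

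## 1. Introduction

This paper deals with the nonparametric estimation of the transition kernel of a piecewise-deterministic Markov process (PDMP) whose locations are read through a sensor with an unknown error distribution.

A PDMP [8] follows a flow $\Phi$ and jumps either spontaneously, at rate $\lambda$, or on hitting the boundary of its state space. It then restarts from a point drawn from a transition density $q$. The flow is usually supplied by a physical or biological model, whereas $\lambda$ and $q$ must be learnt. Azaïs [1] estimated $q$ recursively, as the quotient of the invariant density of the pair (pre-jump location, post-jump location) by that of its first component. Estimators of $\lambda$ are studied in [3, 16] and compared in [2]. All these works require exact locations. With errors of unknown law, the quotient method meets a basic obstacle: the invariant law of the noisy pair does not determine $q$ (Remark 3.1).

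Deconvolution with a known error law is well understood, even when its characteristic function has zeros [4]. For a real hidden Markov chain with known errors, whose characteristic function does not vanish and decays like $|u|^{-\beta}$, Lacour [18] estimates the transition density at the rate $n^{-s/(2s+4\beta+2)}$. An unknown error law can be identified from two measurements of the same variable, by Kotlarski's lemma [14] and its extensions [11]. The polynomial rates obtained in that model [7, 9, 17, 19] rely on the linear relation between the two measurements and on the absence of zeros. Identification for nonlinear relations is studied in [21]. Gassiat, Le Corff and Lehéricy [12, 13] showed that dependence within a light-tailed signal gives identifiability with essentially no condition on the errors, and repeated measurements are treated in the same spirit in [6]. The rates in [6, 13] are worst-case over the error law and are logarithmic.

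Our starting point is a feature which appears as a difficulty in [1]: each pre-jump location lies on the orbit of the previous post-jump location. The two ends of a flight are therefore two noisy measurements of one hidden point, the second being taken through the flow. We show that this calibrates the sensor with polynomial accuracy, for nonlinear flows and in the presence of zeros. Under the smoothness, ergodicity and support conditions of Section 2, we obtain the rate $n^{-s/(2s+4\beta+2d)}$, adaptively and without logarithmic loss (Theorem 2.3). When there are no forced jumps and the errors have regular tails, we prove a matching lower bound with the error law known (Theorem 2.4). In that case, not knowing the sensor costs only a constant factor.

The main difficulty is that, for a nonlinear flow, no linear combination of the two measurements removes the hidden point. The explicit formulas of the repeated measurement literature are then unavailable. We replace them by a stability estimate (Theorem 2.5), whose proof has three parts.

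- The error law is followed from one frequency to the next. This is a finite-difference relative of the Kotlarski-type identities in [11]. The Logvinenko–Sereda theorem lets us step over the zeros.
- Exact uniqueness is proved by the entire-function argument of [12, 13].
- The linearized problem is shown to be injective, by an argument on supports.

These are combined by compactness, in the usual way for inverse problems (compare [22]). The resulting constant is not explicit. Our estimator is a minimum distance estimator; it is not recursive, and we make no claim about its computational cost.

Section 2 contains the model and the main results, and Section 3 an example. The proofs are in Appendices A to D.

## 2. Problem formulation

We write $g^*(\xi)=\int g(x)e^{i\xi\cdot x}dx$. The Hölder norm $\|g\|_{C^s}$ controls the derivatives of $g$ up to order $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder constants of those of order $k$.

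### 2.1. Definition of the model

The state space $E\subset\mathbf R^d$ is open. The known flow $\Phi$ is generated by a $C^\infty$ vector field on $\mathbf R^d$ whose derivatives of all positive orders are bounded. Put
$$t^+(z)=\inf\{t>0:\Phi_z(t)\notin E\},\qquad f(z,t)=\lambda(\Phi_z(t))\exp\Big(-\int_0^t\lambda(\Phi_z(t'))\,dt'\Big).$$
Given the post-jump location $Z_{k-1}=z$, the flight time $S_k$ has density $f(z,\cdot)$ on $(0,t^+(z))$, and its remaining mass is at $t^+(z)$. The type $\iota_k=\mathbf 1\{S_k<t^+(z)\}$ indicates a spontaneous jump. The pre-jump location is $Z_k^-=\Phi_z(S_k)$, and $Z_k$ is drawn from $q(Z_k^-,\cdot)$. We observe $Y_0$ and $(S_k,\iota_k,Y_k^-,Y_k)_{1\le k\le n}$, where
$$Y_k^-=Z_k^-+e_k^-,\qquad Y_k=Z_k+e_k .$$
The errors are i.i.d. and independent of the process. They have law $\nu$ and characteristic function $\varphi$.

We fix the following objects:

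- compact sets $A,E_0\subset E$, and numbers $1<s_1<s_2$ and $L\ge1$;
- a time $T>0$ such that $\Phi_z(t)\notin E$ whenever $z\in E_0$ and $t^+(z)\le t\le T$ (no re-entry);
- a compact interval $I\subset(0,T_0)$, where $T_0=\min(T,\inf_{E_0}t^+)$;
- an open ball $U$ containing $\Phi_z(t)$ for all $z\in E_0$ and $0\le t\le T$.

The law of $Z_0$ is an arbitrary law on $E_0$.

**Assumptions 2.1.** The class $\Theta_s$ consists of the triples $\theta=(\lambda,q,\nu)$ with the following properties.

1. Each $q(x,\cdot)$ is supported in $E_0$, and $\|q\|_{C^s(\mathbf R^{2d})}\le L$, $\|\lambda\|_{C^s(U)}\le L$.
2. The $S_k$ are finite, and $(Z_k)$ has an invariant density $\mu$ with $\|\mathbf P(Z_k\in\cdot\mid Z_0=z)-\mu\|_{TV}\le Le^{-k/L}$ for all $z\in E_0$ and $k\ge1$.
3. We have $\mathbf P_\mu(S_1\in I)\ge1/L$. The density $p$ of the measure $\mathbf P_\mu(Z_1^-\in\cdot,\ \iota_1=1,\ S_1\le T)$ satisfies $p\ge1/L$ on $A$.
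4. The law $\nu$ is centred and $\int|x|^2\nu(dx)\le L$.

**Definition 2.2.** A measurable set $\Gamma\subset\mathbf R^d$ is *$R$-thick* if it meets every ball of radius $R$ in a set of measure at least $1/R$. The law $\nu$ has *order $(\beta,R)$* if the set
$$\{u:\ |\varphi(u)|\ge R^{-1}(1+|u|)^{-\beta}\}$$
is $R$-thick.

### 2.2. The estimator

Choose a smooth $w:\mathbf R\to[0,1]$, equal to $1$ on $I$ and compactly supported in $(0,T_0)$. Put
$$m(t,z)=w(t)\mu(z)f(z,t),\qquad h(x,y)=p(x)q(x,y),\qquad \Psi(t,z)=\Phi_z(t).$$
We always write $\xi=(\omega,u)\in\mathbf R\times\mathbf R^d$. For any compactly supported $m\in L^2$, define the entire function
$$V_m(\xi,v)=(m\,e^{iv\cdot\Psi})^*(\xi).$$
The estimator uses three characteristics of the stationary observations:
$$\begin{aligned}
F_\theta(\xi,v)&=\mathbf E_\mu\big[w(S_1)e^{i(\omega S_1+u\cdot Y_0+v\cdot Y_1^-)}\big]=\varphi(u)\varphi(v)V_m(\xi,v),\\
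H_\theta(u,v)&=\mathbf E_\mu\big[\iota_1\mathbf 1_{\{S_1\le T\}}e^{i(u\cdot Y_1^-+v\cdot Y_1)}\big]=\varphi(u)\varphi(v)h^*(u,v),\\
M_\theta&=\mathbf E_\mu[w(S_1)Y_0]=\textstyle\int z\,m(t,z)\,dt\,dz .
\end{aligned}\tag{1}$$
Let $\widehat F,\widehat H,\widehat M$ be the corresponding empirical means over $k=1,\dots,n$. In $\widehat M$, the terms with $|Y_{k-1}|>\sqrt n$ are replaced by $0$. With $N$ ranging over the integers in $[\log^2n,n]$, set
$$\mathcal D_n(\theta)=\max_N\frac{\sqrt n}{N^d}\Big\{\sup_{|v|\le N}\|(\widehat F-F_\theta)(\cdot,v)\|_{L^2(|\xi|\le N)}+\|\widehat H-H_\theta\|_{L^2(|(u,v)|\le N)}+|\widehat M-M_\theta|\Big\}.$$

Let $C_0$ be the constant of Proposition A.3, which depends only on the objects fixed above. Call $(s,\theta)$ *admissible* if $s\in[s_1,s_2]$, $\theta\in\Theta_s$ and $\mathcal D_n(\theta)<C_0$. Select an admissible pair whose $s$ is within $1/\log n$ of the supremum, and let $\widehat q_n$ be its transition density. If no pair is admissible, set $\widehat q_n=0$. Adapting by selecting the most regular model that fits the data is a classical idea; see [20] for related constructions.

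To make the selection measurable, restrict it to a sequence of pairs whose images $(s,F_\theta,H_\theta,M_\theta)$ are dense among all such images, for locally uniform convergence, and take the first suitable pair. This does not change the supremum.

### 2.3. Main results

The estimator depends on none of $s$, $\beta$ and $R$.

**Theorem 2.3.** *Let $s\in[s_1,s_2]$, $\beta\ge0$ and $R\ge1$. There is a constant $C$ such that, for every $n\ge2$, every initial law on $E_0$ and every $\theta\in\Theta_s$ whose error law has order $(\beta,R)$,*
$$\mathbf E_\theta\int_{A\times\mathbf R^d}|\widehat q_n-q|^2\le C\,n^{-\frac{2s}{2s+4\beta+2d}} .$$

*Proof.* See Appendix C. ∎

In the lower bound, estimators may use $\nu$ and $\lambda$ as well as the whole observed sequence.

**Theorem 2.4.** *Assume that $t^+=\infty$ on $E_0$. Assume that $A$ has nonempty interior and that each of its points is reached by the flow from the interior of $E_0$ in time at most $T$. Let $\nu$ be a centred law with finite variance such that:*

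- *it has a positive continuous density $g$;*
- *outside a compact set, $g$ is smooth and $|\partial^jg|\le C_j\,g$ for every multi-index $j$;*
- *$|\varphi(u)|\le C(1+|u|)^{-\beta}$ for some $\beta>d/2$.*

*Let $s>1$. There are a constant jump rate $\lambda_0$, an initial law and $c>0$ such that, for $L$ and $n$ large enough,*
$$\inf_{\widehat q}\ \sup_{q:\,(\lambda_0,q,\nu)\in\Theta_s}\mathbf E\int_{A\times\mathbf R^d}|\widehat q-q|^2\ge c\,n^{-\frac{2s}{2s+4\beta+2d}} .$$

*Proof.* See Appendix D. ∎

Both theorems apply with the same $\beta$ when $\varphi(u)=(1+|u|^2)^{-\beta/2}$ and $\beta>d$. In dimension one, they also apply to centred asymmetric Laplace laws ($\beta=2$), and to the convolution of a Laplace law with a uniform law ($\beta=3$), whose characteristic function has infinitely many zeros.

We do not claim optimality in the presence of forced jumps. In dimension one, such a jump can reveal $Z_{k-1}$ through $S_k=t^+(Z_{k-1})$.

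Theorem 2.3 rests on a deterministic result. Fix $L'\ge1$. Let $\mathcal M$ be the set of nonnegative functions $m$ on $\mathbf R^{1+d}$, supported in $[0,T]\times E_0$, with $\|m\|_{C^{s_1}}\le L'$ and $\int m\ge1/L'$. In the statement, $a$ plays the role of the ratio of a candidate characteristic function to the true one.

**Theorem 2.5.** *For every $R\ge1$ there are constants $\kappa,C\ge1$ with the following property. Let $\Gamma$ be an $R$-thick set containing $B(0,1/R)$, let $m,\tilde m\in\mathcal M$ and $K\ge1$, and let $a:\Gamma\to\mathbf C$ be measurable with $a(0)=1$. Put $\Omega=\{\xi:u\in\Gamma,\ |\xi|\le\kappa K\}$ and*
$$r=\sup_{v\in\Gamma,\ |v|\le\kappa K}\big\|a(u)a(v)V_{\tilde m}(\xi,v)-V_m(\xi,v)\big\|_{L^2(\Omega,\,d\xi)},$$
$$\eta=r+\Big|\int z\,(\tilde m-m)\Big|+\|\tilde m^*-m^*\|_{L^2(|\xi|>K)} .$$
*Then $\|\tilde m-m\|_2\le C\eta$. If moreover $CK\eta\le1$, then*
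$$|a(v)-a(v')|\le C\eta\,(1+|v-v'|)\qquad\text{for all }v,v'\in\Gamma\text{ with }|v|,|v'|\le K.\tag{2}$$

*Proof.* See the end of Appendix B. ∎

## 3. A growth-fragmentation example

Consider a smooth variant of the cell model in [1]. The size lives in $E=(0,3)$ and grows at a smooth positive speed. The cell divides at a positive $C^s$ rate, or on reaching size $3$. The size after division has a $C^s$ transition density supported in $E_0=[b_0,b_1]\subset E$. Take $T=t^+(b_0)$.

Orbits are monotone, so there is no re-entry. Each flight ends at the threshold with probability at least some $c>0$. This gives Doeblin's condition and $\mu\ge c\,q(3,\cdot)$. If $q(3,y_0)>0$, then $p>0$ on $[y_0,3)$. Hence Assumptions 2.1 hold for every compact $A\subset[y_0,3)$ and all centred errors with finite variance, once $L$ is large enough.

For $s=2$, Theorem 2.3 gives the following bounds on the root mean squared error. All error laws are centred.

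| Error law | $\beta$ | Rate |
|---|---|---|
| no error, or any lattice law | $0$ | $n^{-1/3}$ |
| uniform or exponential | $1$ | $n^{-1/5}$ |
| Laplace or symmetric triangular | $2$ | $n^{-1/7}$ |

**Remark 3.1.** The link between consecutive jumps is essential. Take $E=\mathbf R$, $\Phi_z(t)=z+t$, a constant jump rate and $q(x,y)=\mu(y)$. Let $\sigma=\frac34\delta_0+\frac18(\delta_1+\delta_{-1})$. The model with post-jump law $\mu*\sigma$ and error law $\nu$ gives $(S_1,Y_1^-,Y_1)$ the same stationary law as the model with post-jump law $\mu$ and error law $\sigma*\nu$. Since $|\sigma^*|\ge1/2$, both error laws have the same exponent $\beta$.

## Appendix A. Estimation of $F_\theta$, $H_\theta$ and $M_\theta$

In the proofs, $C$ and $c$ are positive constants that may change from line to line.

### A.1. Some properties of $m$ and $h$

**Lemma A.1.** *Uniformly in $s\in[s_1,s_2]$ and $\theta\in\Theta_s$, we have $\|m\|_{C^s}\le C$, and $m\in\mathcal M$ for a suitable $L'$. Moreover $h(x,y)=\mathbf 1_E(x)\bar h(x,y)$, where $\bar h$ is supported in $U\times E_0$ and $\|\bar h\|_{C^s}\le C$.*

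*Proof.* The density $\mu$ is a mixture of the $q(x,\cdot)$, so it is supported in $E_0$ and $\|\mu\|_{C^s}\le L$. The function $f$ has bounded $C^s$ norm near $E_0\times[0,T]$, and $\int m\ge\mathbf P_\mu(S_1\in I)$. This gives the claims on $m$.

For $z\in E_0$ and $0\le t\le T$, the conditions $t<t^+(z)$ and $\Phi_z(t)\in E$ are equivalent. The change of variables used in [1] then gives
$$p(x)=\mathbf 1_E(x)\int_0^T\mu(\Phi_x(-t))\,f(\Phi_x(-t),t)\,\det\partial_x\Phi_x(-t)\,dt ,$$
and the claims on $h$ follow. ∎

If $g$ is supported in a fixed compact set and $\|g\|_{C^s}\le C$, then for $k\ge1$, uniformly in $s\in[s_1,s_2]$,
$$\|g^*\|_{L^2(|\xi|>k)}\le Ck^{-s},\qquad \big\||\xi|\,g^*\big\|_{L^2(|\xi|>k)}\le Ck^{1-s}.\tag{3}$$
Indeed, the difference of $g$ of order $\lceil s_2\rceil$ and step $y$ has $L^2$ norm at most $C|y|^s$. Plancherel's formula, averaged over $|y|\le1/k$, gives the first bound. Summing over dyadic shells gives the second.

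### A.2. A deviation inequality

Put $W_k=(Y_{k-1},S_k,\iota_k,Y_k^-,Y_k)$.

**Lemma A.2.** *Let $X$ be a measurable function with values in a separable Hilbert space. Suppose that $\|X\|\le b$, $\mathbf E_\mu\|X(W_1)\|^2\le\sigma^2$, and $\mathbf E_\mu|\langle X(W_1),e\rangle|^2\le\tau^2$ for all unit vectors $e$. For each $j\ge1$ there is $C=C(j,L)$ such that, with probability at least $1-Cn^{-j}$,*
$$\Big\|\frac1n\sum_{k=1}^nX(W_k)-\mathbf E_\mu X(W_1)\Big\|\le C\Big(\frac{\sigma+\tau\log n}{\sqrt n}+\frac{b\log^2n}{n}\Big).$$

*Proof.* Let $\ell=\lceil(j+1)L\log n\rceil$, and split the indices into blocks of length $\ell$. Dropping the first block and an incomplete last block costs $Cb\ell/n$. By Assumption 2.1(2), the remaining variables can be coupled with their stationary version outside an event of probability $Cn^{-j}$.

The stationary sequence is $\phi$-mixing with coefficients $O(e^{-k/L})$. We use two facts from [10, §1.2]. First, Ibragimov's inequality $|\mathrm{Cov}(\xi_1,\xi_2)|\le2\phi^{1/2}\|\xi_1\|_2\|\xi_2\|_2$, applied coordinatewise, bounds the mean squared norm of a centred block sum by $C\ell\sigma^2$. Second, Berbee's coupling replaces the odd blocks by independent copies outside an event of probability $Cne^{-\ell/L}$. The same holds for the even blocks.

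Let $\Sigma$ be the centred sum over one of these two families. Its terms have norm at most $2b\ell$. Also $\mathbf E\|\Sigma\|\le C\sigma\sqrt n$, and $\mathbf E|\langle\Sigma,e\rangle|^2\le n\ell\tau^2$ for unit $e$. Talagrand's inequality [5] gives
$$\mathbf P\big(\|\Sigma\|>2\mathbf E\|\Sigma\|+C\tau\sqrt{n\ell x}+Cb\ell x\big)\le e^{-x}.$$
Take $x=j\log n$. ∎

**Proposition A.3.** *There is $C_0$ such that $\mathbf P_\theta(\mathcal D_n(\theta)\ge C_0)\le C/n$ for all $s\in[s_1,s_2]$ and $\theta\in\Theta_s$.*

*Proof.* Fix $N$ and $v$, and apply Lemma A.2 to $\widehat F(\cdot,v)$ in $L^2(|\xi|\le N)$. We may take $b=\sigma=CN^{(d+1)/2}\le CN^d$. The law of $(S_1,Y_0)$, weighted by $w(S_1)$, has a density bounded by $\|m\|_\infty$. Plancherel's formula therefore gives $\tau\le C$.

For $\widehat H$ we have $b=\sigma=CN^d$, and $\tau\le C$ because $h$ is bounded. For $\widehat M$ we have $b=\sqrt n$ and $\sigma,\tau\le C$, and the truncation bias is at most $C/\sqrt n$. Since $N\ge\log^2n$, each deviation is at most $CN^d/\sqrt n$.

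Take $j=3d+2$ and a union bound over $N$ and over an $n^{-2}$-net of $\{|v|\le n\}$. By Markov's inequality, $n^{-1}\sum_kw(S_k)|Y_k^-|\le n$ outside an event of probability $C/n$. Then $\widehat F-F_\theta$ is $Cn$-Lipschitz in $v$, which extends the bound from the net to all $v$. ∎

## Appendix B. Recovery of the error distribution

We use the Logvinenko–Sereda theorem in the following form [15].

**(LS)** *Let $\Gamma\subset\mathbf R^D$ be $R$-thick and let $j\in\{1,2\}$. If $G\in L^j(\mathbf R^D)$ is the Fourier transform of a function supported in $B(0,R')$, then $\|G\|_{L^j(\Gamma)}\ge c\|G\|_{L^j(\mathbf R^D)}$, where $c>0$ depends only on $D$, $R$ and $R'$.*

If $\Gamma\subset\mathbf R^d$ is $R$-thick, then $\mathbf R\times\Gamma$ and $\Gamma\times\Gamma$ are thick, with constants depending only on $R$ and $d$.

Write $V_v=V_m(\cdot,v)$ and $\tilde V_v=V_{\tilde m}(\cdot,v)$. For real $v$ and $v'$, Plancherel's formula gives
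$$\|V_v\|_2+\|\tilde V_v\|_2\le C,\qquad\|\tilde V_v-V_v\|_2\le C\|\tilde m-m\|_2,\qquad\|V_vV_{v'}\|_1\ge|\gamma_m(v-v')|,\tag{4}$$
where $\gamma_m(y)=\int m^2e^{iy\cdot\Psi}$. These bounds do not deteriorate at high frequencies, however nonlinear the flow is.

### B.1. Passing from one frequency to the next

In the setting of Theorem 2.5, put $\delta=\|\tilde m-m\|_2$ and $\rho_v(\xi)=a(u)a(v)\tilde V_v(\xi)-V_v(\xi)$. Eliminating $a(u)$ gives, on $\Omega$,
$$a(v')\,\tilde V_{v'}\,(V_v+\rho_v)=a(v)\,\tilde V_v\,(V_{v'}+\rho_{v'}).\tag{5}$$

**Lemma B.1.** *There are $\kappa,C,c>0$ such that, if $\delta+r\le c$, then for all $v,v'\in\Gamma$ with $|v|,|v'|\le K$,*
$$|a(v')-a(v)|\le|a(v)|\big(e^{C(\delta+r)(1+|v-v'|)}-1\big).$$

*Proof.* Each $\gamma_m$ is real analytic with $\gamma_m(0)>0$, so its zero set is null. The set $\mathcal M$ is compact for uniform convergence. Hence there is $c_1>0$ such that
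$$\big|\{|y|\le4R:\ |\gamma_m(y)|<c_1\}\big|<\frac1{2R}\qquad\text{for all }m\in\mathcal M.\tag{6}$$
Otherwise a limit point in $\mathcal M$ would have a zero set of positive measure.

Call two points $v,v'$ of $\Gamma$ with norm at most $K+2R$ *linked* if $|\gamma_m(v-v')|\ge c_1$. The product $V_vV_{v'}$ is the Fourier transform of a function supported in a fixed compact set. For linked points, (4) and (LS) thus give $\|V_vV_{v'}\|_{L^1(\mathbf R\times\Gamma)}\ge2c_2$, with $c_2>0$ fixed.

Since $\|me^{iv\cdot\Psi}\|_{H^1}\le CK$, the region $|\xi|>\kappa K$ contributes at most $C/\kappa^2$ to this norm. Choose $\kappa\ge1+2R$ so large that this is at most $c_2$. Then $\|V_vV_{v'}\|_{L^1(\Omega)}\ge c_2$.

By (4) and the Cauchy–Schwarz inequality, the factors multiplying $a(v')$ and $a(v)$ in (5) are both within $C(\delta+r)$ of $V_vV_{v'}$ in $L^1(\Omega)$. Therefore
$$c_2|a(v')-a(v)|\le C(\delta+r)\big(|a(v)|+|a(v')|\big).$$
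When $\delta+r$ is small, linked points thus satisfy $|a(v')-a(v)|\le C(\delta+r)|a(v)|$.

Now let $v,v'$ be as in the statement. Subdivide the segment between them into at most $1+|v-v'|$ pieces of length at most $R$. Move each interior node by at most $R$ into $\Gamma$. Consecutive nodes $x,x'$ are then at distance at most $3R$. By (6) and thickness, some point of $\Gamma\cap B(x,R)$ is linked to both. So $v$ and $v'$ are joined by at most $2(1+|v-v'|)$ links, and we multiply the estimates along this chain. ∎

### B.2. Two uniqueness results

**Lemma B.2.** *Let $P(\xi,v)$ and $Q(\xi,v)$ be entire, with $Q(\cdot,v)\not\equiv0$ for every $v\in\mathbf C^d$. Suppose that $P(\xi,v)=b(v)Q(\xi,v)$ for real $(\xi,v)$ near the origin. Then $b$ extends from a real neighbourhood of $0$ to an entire function, and the identity holds everywhere.*

*Proof.* The identity $P(\xi,v)Q(\xi',v)=P(\xi',v)Q(\xi,v)$ holds on a real open set, hence everywhere. So the quotients $P(\xi,\cdot)/Q(\xi,\cdot)$ agree on the overlaps of their domains, and these domains cover $\mathbf C^d$. ∎

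For complex $v$, the function $V_v$ is the Fourier transform of a nonzero compactly supported function. It is therefore a nonzero entire function of $\xi$, and so is any product of such functions. The next proof follows the method of [12, 13].

**Proposition B.3.** *Let $m,\tilde m\in\mathcal M$ satisfy $\int zm=\int z\tilde m$. Suppose that $a(0)=1$ and $a(u)a(v)V_{\tilde m}=V_m$ on a real neighbourhood of the origin. Then $m=\tilde m$.*

*Proof.* Near the origin, $V_v\tilde V_0=a(v)\tilde V_vV_0$. By Lemma B.2, $a$ extends to an entire function. It has no zeros, because the left side never vanishes identically in $\xi$. By analyticity, $m^*(0,u)=a(u)\tilde m^*(0,u)$ on $\mathbf C^d$.

On a complex line through $0$, the functions $m^*(0,\cdot)$ and $\tilde m^*(0,\cdot)$ are of exponential type and have the same zeros. By Hadamard's theorem their quotient is the exponential of an affine function. They have the same nonzero value and the same derivative at $0$, so this quotient is $1$. Hence $a\equiv1$, and taking $v=0$ gives $m=\tilde m$. ∎

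**Proposition B.4.** *Let $m\in\mathcal M$, and let $\dot m\in L^2$ be compactly supported with $\int z\dot m=0$. Suppose that $\alpha(0)=0$ and*
$$V_{\dot m}(\xi,v)+\big(\alpha(u)+\alpha(v)\big)V_m(\xi,v)=0\tag{7}$$
*on a real neighbourhood of the origin. Then $\dot m=0$.*

*Proof.* *Growth of $\alpha$.* Write $\dot V_v=V_{\dot m}(\cdot,v)$. Eliminating $\alpha(u)$ gives
$$\big(\alpha(v)-\alpha(v')\big)V_vV_{v'}=\dot V_{v'}V_v-\dot V_vV_{v'}.\tag{8}$$
By Lemma B.2 with $v'=0$, $\alpha$ extends to an entire function. Then (7) and (8) hold everywhere.

For real $v,v'$, the right side of (8) has bounded $L^1$ norm. By (4), $\|V_vV_{v'}\|_1$ is bounded below when $|v-v'|$ is small. Hence $|\alpha(v)|\le C(1+|v|)$ on $\mathbf R^d$. Thus $\alpha=k^*$ for a tempered distribution $k$ on $\mathbf R^d$, and convolution with $k$ is bounded from $H^1$ to $L^2$.

*Support of $k$.* Invert the Fourier transform in $\xi$ in (7). With convolution acting on $z$, we get
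$$k*(me^{iv\cdot\Psi})=-\big(\dot m+\alpha(v)m\big)e^{iv\cdot\Psi}.$$
Let $\psi\in C_c^\infty(\mathbf R^d)$, and write $\psi(x)=\int\chi(v)e^{iv\cdot x}dv$ with $\chi$ a Schwartz function. Integrating against $\chi$ gives
$$k*(m\,\psi\circ\Psi)=-\dot m\,\psi\circ\Psi-m\,\psi_1\circ\Psi,\tag{9}$$
where $\psi_1$ is bounded.

Fix $x\ne0$. Choose $(t_0,z_0)$ with $m(t_0,z_0)>0$ and $x\cdot z_0>\sup_{(t,z)\in\operatorname{supp}m}x\cdot z-|x|^2$. Then $(t_0,z_0+x)\notin\operatorname{supp}m$. Also $\Psi(t_0,z_0+x)\ne\Psi(t_0,z_0)$, since the flow is injective.

There is therefore $c>0$ with two properties. First, $m(t_0,\cdot)>0$ on $B(z_0,c)$. Second, if $\psi$ is supported in $\Psi(t_0,B(z_0,c))$, the right side of (9) vanishes on $(t_0-c,t_0+c)\times B(z_0+x,c)$.

The left side of (9) is continuous in $t$ with values in $L^2(\mathbf R^d)$, because $m$ is $C^1$. So we may set $t=t_0$. The functions $m(t_0,\cdot)\,\psi\circ\Psi(t_0,\cdot)$ obtained in this way approximate every $\phi\in C_c^\infty(B(z_0,c))$ in $H^1$. Hence $(k*\phi)(z_0+x)=0$ for all such $\phi$, which means that $k$ vanishes on $B(x,c)$.

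*Conclusion.* The distribution $k$ is supported at $0$, so $\alpha$ is a polynomial. By its growth and $\alpha(0)=0$, we have $\alpha(u)=b\cdot u$ for some $b\in\mathbf C^d$. At $v=0$, (7) reads $\dot m^*=-(b\cdot u)\,m^*$. Differentiating in $u$ at the origin gives $b\int m=0$. Thus $b=0$ and $\dot m=0$. ∎

### B.3. Proof of Theorem 2.5

Take $\kappa$ from Lemma B.1, and suppose that the first claim fails. Then there are data $(\Gamma_j,m_j,\tilde m_j,K_j,a_j)$ with $\delta_j>0$ and $\eta_j/\delta_j\to0$. The $\delta_j$ are bounded, so $\eta_j\to0$. Put $\dot m_j=(\tilde m_j-m_j)/\delta_j$. Along a subsequence, $m_j\to m$ and $\tilde m_j\to\tilde m$ uniformly, with limits in $\mathcal M$, and $\dot m_j\rightharpoonup\dot m$ weakly in $L^2$. All supports lie in one compact set, so the corresponding functions $V$ converge locally uniformly. Also $\int zm=\int z\tilde m$ and $\int z\dot m=0$.

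*Step 1: $\delta_j\to0$.* Choose $c_0<1/R$ such that $|V_g(\xi,v)/V_g(0,0)-1|\le1/4$ for all $g\in\mathcal M$ and $|\xi|,|v|\le c_0$. Integrate (5), with $v'=0$, over $|\xi|\le c_0$. For $|v|\le c_0$ this gives
$$a_j(v)=\frac{\int\tilde V_{j,0}\,(V_{j,v}+\rho_{j,v})\,d\xi}{\int\tilde V_{j,v}\,(V_{j,0}+\rho_{j,0})\,d\xi},\tag{10}$$
and the denominator is bounded away from $0$ for large $j$. So $a_j$ converges uniformly near $0$ to a continuous function $a$. Since $r_j\to0$, we have $a(u)a(v)V_{\tilde m}=V_m$ near the origin. Proposition B.3 gives $m=\tilde m$, so $\delta_j\to0$.

*Step 2: $\dot m=0$.* In (10), the numerator minus the denominator equals
$$\delta_j\int\big(\dot V_{j,0}V_{j,v}-\dot V_{j,v}V_{j,0}\big)\,d\xi+O(r_j).$$
Hence $(a_j-1)/\delta_j$ converges uniformly near $0$ to a continuous function $\alpha$ with $\alpha(0)=0$. Dividing the definition of $\rho_{j,v}$ by $\delta_j$ and passing to the limit gives (7) near the origin. By Proposition B.4, $\dot m=0$.

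*Step 3: no mass escapes to high frequencies.* Fix $k\ge1$. We bound the $L^2$ norm of $\dot m_j^*$ on four regions that cover $\mathbf R\times\Gamma_j$.

- On $|\xi|\le k$, it tends to $0$ by Step 2.
- On $|\xi|>K_j$, it is at most $\eta_j/\delta_j$, which tends to $0$.
- On $|\xi|>1/\delta_j$, it is at most $C\delta_j^{s_1-1}$ by (3), which tends to $0$.
- On the remaining region, Lemma B.1 gives $|a_j(u)-1|\le C\delta_j(1+|u|)$. There $\delta_j\dot m_j^*=\rho_{j,0}-(a_j(u)-1)\tilde m_j^*$. By (3), the norm is at most $r_j/\delta_j+Ck^{1-s_1}$.

Letting $j\to\infty$ and then $k\to\infty$ shows that $\|\dot m_j^*\|_{L^2(\mathbf R\times\Gamma_j)}\to0$. Since $\|\dot m_j\|_2=1$, this contradicts (LS), and the first claim is proved.

We now have $\delta+r\le C\eta$. If $K\eta$ is small enough, Lemma B.1 applied from the point $0$ gives $|a(v)|\le2$ for $v\in\Gamma$ with $|v|\le K$. A second application gives (2). ∎

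## Appendix C. Estimation of $q$

This appendix proves Theorem 2.3. The loss is bounded, so we may assume that $n$ is large. By Proposition A.3, it suffices to work on the event $\mathcal D_n(\theta)<C_0$. On this event the selected pair $(\tilde s,\tilde\theta)$ satisfies $\tilde s\ge s-1/\log n$ and $\mathcal D_n(\tilde\theta)<C_0$. We mark its characteristics with a tilde. Put
$$K=n^{1/(2s+4\beta+2d)},\qquad\varepsilon=K^{-s}=K^{2\beta+d}/\sqrt n ,$$
and note that $K^{-\tilde s}\le e\,\varepsilon$.

### C.1. Calibration

Enlarge $R$ so that $R\ge\max(2,\sqrt L)$, and let $\Gamma$ be the set in Definition 2.2. It contains $B(0,1/R)$, because $|\varphi(u)|\ge1-L|u|^2/2$. Put $a=\tilde\varphi/\varphi$ on $\Gamma$ and $N=\lceil\kappa K\rceil$.

The quantities in (1) for $\theta$ and $\tilde\theta$ differ by at most $2C_0N^d/\sqrt n$, in the norms appearing in $\mathcal D_n$. Dividing by $\varphi(u)\varphi(v)$ on $\Gamma\times\Gamma$ costs a factor $CN^{2\beta}$. Together with (3), this gives $\eta\le C\varepsilon$ in Theorem 2.5, and
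$$\|(a\otimes a)\tilde h^*-h^*\|_{L^2(\Sigma)}\le C\varepsilon,\qquad\Sigma=(\Gamma\times\Gamma)\cap B(0,K).\tag{11}$$

Since $s>1$, we have $K\varepsilon\to0$, so (2) applies. The increments of $a\otimes a$ between points $y,y'\in\Sigma$ are thus at most $\ell(1+|y-y'|)$, with $\ell=C\varepsilon$.

If a real function $b_0$ on $\Sigma$ has such increments, then $y\mapsto\inf_{y'\in\Sigma}\{b_0(y')+\ell|y-y'|\}$ is $\ell$-Lipschitz on $\mathbf R^{2d}$ and lies within $\ell$ of $b_0$ on $\Sigma$. Apply this to the real and imaginary parts of $a\otimes a$. Since $\|\tilde h\|_2\le C$, we obtain a $C\varepsilon$-Lipschitz function $b$ on $\mathbf R^{2d}$, with $|b(0)-1|\le C\varepsilon$, that can replace $a\otimes a$ in (11).

### C.2. Estimation of $h$ away from the boundary

Let $\mathcal B$ be the Fourier multiplier with symbol $b$. For $g\in H^1$ and $\zeta\in C_c^\infty(\mathbf R^{2d})$,
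$$\|(\mathcal B-1)g\|_2\le C\varepsilon\|g\|_{H^1},\qquad\|\zeta\mathcal Bg-\mathcal B(\zeta g)\|_2\le C_\zeta\,\varepsilon\|g\|_2 .\tag{12}$$
The first bound is immediate. For the second, the commutator has kernel proportional to $\zeta^*(y-y')(b(y')-b(y))$ in the Fourier domain, and Young's inequality applies. This second bound keeps the discontinuity of $h$ on $\partial E$ from affecting the estimate inside $E$.

Choose a Schwartz function $\chi$ with $\chi^*$ supported in $B(0,1)$ and equal to $1$ on $B(0,1/2)$. Put $g_K=K^{2d}\chi(K\cdot)*g$. Choose three smooth compactly supported cut-offs:

- $\zeta_0$ equals $1$ near $\overline U\times E_0$;
- $\zeta$ equals $1$ on $A\times E_0$ and is supported in $E\times\mathbf R^d$;
- $\zeta_1$ equals $1$ near $\operatorname{supp}\zeta$ and is supported in $E\times\mathbf R^d$.

Let $g$ be $h$ or $\tilde h$. By the rapid decay of $\chi$, the functions $(1-\zeta_0)g_K$ and $\zeta\,((1-\zeta_1)g)_K$ are $O(K^{-j})$ in $H^1$ for every $j$. By Lemma A.1, (3) applies to $\zeta_1g$. Therefore
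$$\|g_K\|_2+\|\zeta g_K\|_{H^1}\le C,\qquad\|(1-\zeta_0)g_K\|_{H^1}+\|\zeta(g_K-g)\|_2\le C\varepsilon.\tag{13}$$

Put $G=\mathcal B\tilde h_K-h_K$. By (11), $\|G^*\|_{L^2(\Gamma\times\Gamma)}\le C\varepsilon$. By (12) and (13), $\|(1-\zeta_0)G\|_2\le C\varepsilon$. Applying (LS) to $(\zeta_0G)^*$ gives $\|G\|_2\le C\varepsilon$. Finally,
$$\zeta(\tilde h_K-h_K)=\zeta G-\big(\zeta\mathcal B\tilde h_K-\mathcal B(\zeta\tilde h_K)\big)-(\mathcal B-1)(\zeta\tilde h_K).$$
Using (12) and (13) again, we obtain $\|\tilde h-h\|_{L^2(A\times E_0)}\le C\varepsilon$.

**Proof of Theorem 2.3.** Integrating the last bound over $y\in E_0$ gives $\|\tilde p-p\|_{L^2(A)}\le C\varepsilon$. We have
$$p\,(\tilde q-q)=(\tilde h-h)-(\tilde p-p)\,\tilde q ,$$
with $p\ge1/L$ on $A$ and $\tilde q\le L$. Hence $\|\widehat q_n-q\|_{L^2(A\times\mathbf R^d)}\le C\varepsilon$ on our event. Its complement contributes at most $C/n\le C\varepsilon^2$ to the risk. ∎

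## Appendix D. Lower bound

Each hidden location is measured twice, and the observations are not Markov. We first show that the second measurement does not reduce the degree of ill-posedness. We then control the dependence through the filtering equation.

Fix a smooth density $\mu$ that is positive exactly on the interior of $E_0$. Under $\mathbf P_0$, let $Z\sim\mu$ and $S\sim\mathrm{Exp}(\lambda_0)$ be independent. Put $Z^-=\Phi_Z(S)$ and $O=(Z+e,S,Z^-+e')$, where $e$ and $e'$ are independent errors.

### D.1. The information in one flight

**Lemma D.1.** *If $\lambda_0$ is large enough, then for every $\phi\in C_c^\infty(\mathbf R^d)$,*
$$\|\mathbf E_0[\phi(Z)\mid O]\|_2+\|\mathbf E_0[\phi(Z^-)\mid O]\|_2\le C\|\phi\|_{H^{-\beta}}.$$

*Proof.* Until the last step, the constants do not depend on $\lambda_0$. The assumptions on $g$ give $g(y-z)\asymp g(y)$ for bounded $z$.

Let $\zeta\in C_c^\infty$ equal $1$ on the closed unit ball. The operator $J\phi=g*(\zeta\phi)/\sqrt g$ is bounded from $H^{-\beta}$ to $L^2$. On a large ball, this follows from Plancherel's formula and the decay of $\varphi$. Outside that ball, it follows from
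$$|g*(\zeta\phi)(y)|\le C\|\zeta\,g(y-\cdot)\|_{H^\beta}\|\phi\|_{H^{-\beta}}\le Cg(y)\|\phi\|_{H^{-\beta}} .$$
Thus $J\otimes J$ is bounded from $H^{-\beta}\otimes H^{-\beta}$ to $L^2(\mathbf R^{2d})$.

The derivatives of $z\mapsto\Phi_z(\pm t)$ of any fixed positive order are bounded by $Ce^{Ct}$. So composition with the flow and push-forward by the flow have norm at most $Ce^{Ct}$ on $H^{-\beta}$.

The measure $\int\psi(z)\,\delta_z\otimes\delta_z\,dz$ has Fourier transform $\psi^*(u+v)$. As $2\beta>d$, the function $(1+|u|)^{-2\beta}$ dominates its own convolution square up to a constant. This measure therefore has norm at most $C\|\psi\|_{H^{-\beta}}$ in $H^{-\beta}\otimes H^{-\beta}$. Push its second coordinate forward by the flow, and put
$$\mathcal T_t\psi(y,y')=\int\psi(z)\,g(y-z)\,g(y'-\Phi_z(t))\,dz .$$
Suppose that $\operatorname{supp}\psi$ lies within distance $1$ of a point $z_i$, and that its image lies within distance $1$ of $\Phi_{z_i}(t)$. The bound on $J\otimes J$ gives
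$$\iint\frac{(\mathcal T_t\psi)^2}{g(y-z_i)\,g(y'-\Phi_{z_i}(t))}\,dy\,dy'\le Ce^{Ct}\|\psi\|_{H^{-\beta}}^2 .\tag{14}$$

A partition of unity at scale $ce^{-Ct}$ splits $\mu$ into at most $Ce^{Ct}$ nonzero, nonnegative smooth pieces $\mu_i$ with such supports. Their derivatives of any fixed order are at most $Ce^{Ct}$. For every $j$, we have both $|\mu_i^*|\le\|\mu_i\|_1$ and $|\mu_i^*(u)|\le C_je^{C_jt}(1+|u|)^{-j}$. Taking the geometric mean and inverting the Fourier transform gives
$$\|\mu_i\|^2_{C^{\lceil\beta\rceil+1}}\le Ce^{Ct}\|\mu_i\|_1 .$$
Also $\mathcal T_t\mu_i\ge c\|\mu_i\|_1\,g(y-z_i)\,g(y'-\Phi_{z_i}(t))$. The Cauchy–Schwarz inequality and (14) now give
$$\iint\frac{\mathcal T_t(\mu\phi)^2}{\mathcal T_t\mu}\le\sum_i\iint\frac{\mathcal T_t(\mu_i\phi)^2}{\mathcal T_t\mu_i}\le Ce^{Ct}\|\phi\|^2_{H^{-\beta}} .$$

The left side is the conditional second moment of $\mathbf E_0[\phi(Z)\mid O]$ given $S=t$. Replacing $\phi$ by $\phi\circ\Psi(t,\cdot)$ treats $\phi(Z^-)$. It remains to integrate against $\lambda_0e^{-\lambda_0t}dt$, with $\lambda_0$ larger than the constant in the exponent. ∎

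### D.2. Proof of Theorem 2.4

*The hypotheses.* Let $K=n^{1/(2s+4\beta+2d)}$ and $\delta=c_0K^{-s}$, with $c_0\in(0,1)$ to be chosen. Take a nonzero $\psi_0\in C_c^\infty((0,1)^d)$ and put $\psi=\partial_1^{\lceil\beta\rceil}\psi_0$. Fix one closed cube in $A$ and one in the interior of $E_0$. Let $i$ and $j$ index the cells $K^{-1}(i+[0,1]^d)$ and $K^{-1}(j+[0,1]^d)$ contained in the first and second cube respectively. For $\tau=(\tau_{ij})$ with entries in $\{0,1\}$, define $q_\tau$ and $\Delta$ by
$$q_\tau(x,y)=\mu(y)+\delta\sum_{i,j}\tau_{ij}\,\psi(Kx-i)\,\psi(Ky-j)=\mu(y)\big(1+\Delta(x,y)\big),$$
with $\Delta=0$ off the product of the two cubes.

For large $n$ we have $\|\Delta\|_\infty\le C\delta\le1/2$. Then $q_\tau$ is a transition density with bounded $C^s$ norm, and $q_\tau(x,\cdot)\ge\mu/2$. The latter bound gives uniform ergodicity and an invariant density at least $\mu/2$. By the assumption on $A$, it also gives a uniform lower bound on $p$ over $A$. So $(\lambda_0,q_\tau,\nu)\in\Theta_s$ for $L$ large. We take $Z_0\sim\mu$.

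The bumps have disjoint supports. Interpolation between $L^2$ and $H^{-\lceil\beta\rceil}$ therefore gives
$$\Big\|\sum_ic_i\psi(K\cdot-i)\Big\|_{H^{-\beta}}\le CK^{-\beta-d/2}\Big(\sum_ic_i^2\Big)^{1/2}.$$
Since $1/\mu$ is smooth near the second cube, it follows that
$$\|\Delta\|_{H^{-\beta}\otimes L^2(\mu)}+\sup_x\|\Delta(x,\cdot)\|_{H^{-\beta}}\le C\delta K^{-\beta},\qquad\|\Delta\|_{H^{-\beta}\otimes H^{-\beta}}\le C\delta K^{-2\beta}.\tag{15}$$

*The divergence.* The variables $O_k=(Y_k,S_{k+1},Y_{k+1}^-)$, $0\le k\le n$, contain all the observations. For $\tau=0$ they are independent copies of $O$.

Under $q_\tau$, the conditional density of $Z_k$ given $O_0,\dots,O_{k-1}$ is $\mu(1+u_k)$, where $u_0=0$ and $|u_k|\le1/2$. The conditional density of $O_k$ with respect to the law of $O$ is then $1+\mathbf E_0[u_k(Z)\mid O]$, which lies in $[1/2,3/2]$. Here $u_k$ is held fixed inside $\mathbf E_0$. Bayes' formula gives
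$$u_{k+1}(y)=\frac{\mathbf E_0\big[(1+u_k(Z))\,\Delta(Z^-,y)\mid O=O_k\big]}{1+\mathbf E_0[u_k(Z)\mid O=O_k]} .$$

Let $\mathcal H$ be $L^2(\mu)$ or $H^{-\beta}$, and split the numerator into two terms. Apply Lemma D.1 to the first, coordinatewise in $\mathcal H$, and Jensen's inequality to the second. This yields
$$\mathbf E\|u_{k+1}\|_{\mathcal H}^2\le C\|\Delta\|^2_{H^{-\beta}\otimes\mathcal H}+C\sup_x\|\Delta(x,\cdot)\|^2_{\mathcal H}\ \mathbf E\|u_k\|^2_{L^2(\mu)} .$$
For $\mathcal H=L^2(\mu)$, the coefficient of the last expectation is $O(\delta^2)$. By (15) and induction, $\mathbf E\|u_k\|^2_{L^2(\mu)}\le C\delta^2K^{-2\beta}$ for all $k$. Taking $\mathcal H=H^{-\beta}$ then gives $\mathbf E\|u_k\|^2_{H^{-\beta}}\le C\delta^2K^{-4\beta}$.

Let $\mathbf P_\tau$ be the law of the observations under $q_\tau$. The chain rule, the bound of the Kullback–Leibler divergence by the chi-square divergence, and Lemma D.1 give
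$$\mathrm{KL}(\mathbf P_\tau\,\|\,\mathbf P_0)\le C\sum_{k=0}^n\mathbf E\|u_k\|^2_{H^{-\beta}}\le Cn\delta^2K^{-4\beta}=Cc_0^2K^{2d}.$$

*Conclusion.* The Varshamov–Gilbert lemma provides at least $\exp(cK^{2d})$ arrays $\tau$, including $0$, whose densities $q_\tau$ are $c\delta$-separated in $L^2(A\times\mathbf R^d)$. For small $c_0$, the divergences above are at most one tenth of the logarithm of this number. By Fano's lemma [23, Theorem 2.5], every estimator then has, under one of these hypotheses, an error at least $c\delta/2$ with probability bounded away from zero. Since $\delta^2=c_0^2\,n^{-2s/(2s+4\beta+2d)}$, the theorem follows. ∎
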